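# Broadband Over-the-Air Aggregation With One Amplitude-Adjustable IRS: The Worst-Case Cost Scales as Nodes Times Taps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In broadband over-the-air federated learning (FL) with channel inversion, the aggregation error is set by averages of inverse channel gains. An intelligent reflecting surface (IRS) must control these averages for $K$ edge nodes and $N$ sub-channels with one frequency-flat configuration. We determine the worst-case cost of this restriction up to an absolute constant. Consider arbitrary channels with $M$ delay taps and a passive IRS with adjustable amplitudes and phases. We prove that one configuration keeps the inversion power of every node within a factor $O(KM)$ of what it would need if the whole surface were tuned to that node separately on each sub-channel. The factor is independent of $N$ and of the surface size, some channels force a factor $KM$, and the configuration can be found in expected polynomial time. The bound holds although narrow fades of relative power $O((KM)^{-2})$ can be unavoidable. It fails for general phase-only surfaces, but holds with three or more equally spaced phases if the channels are balanced and the number of elements is at least of order $(KM)^{3/2}\sqrt{\log(2KM)}$. When the gradient energy is spread evenly over the band, we obtain the worst-case aggregation errors of node selection and weight selection up to constants. Uneven energy costs at most a further factor of order $\log(2N/M)$.

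## I. Introduction

Over-the-air computation (AirComp) lets the edge nodes of an FL system upload their gradients simultaneously. In its broadband form [2], each node inverts its channel on the sub-channels of an orthogonal frequency division multiplexing (OFDM) signal. A single deep fade can then consume the power budget of a node and raise the aggregation error for the whole network.

Zhang, Xiao, Pang, Wang, and Poor [1] proposed to counter this effect with an IRS. They reduced the design to minimizing the largest weighted band average of the inverse channel gains, and they compared dropping nodes with reweighting them. Their algorithm reaches a critical point of a penalized problem. This leaves the underlying question open: how small can one configuration make these averages for all nodes at once?

Wideband IRS designs include alternating optimization [3] and alignment to the strongest tap, which [4] compares with a surface tuned separately on each sub-channel. These works do not bound the inversion power. For narrowband channels with random phases and equal element magnitudes, Xu et al. [5] showed that a surface with far more than $K^2$ elements gives each of $K$ users an $\Omega(1/K)$ fraction of its optimal reflected gain with high probability.

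For arbitrary channels, the closest tools are plank theorems, which keep finitely many linear forms away from zero. Applied to all $KN$ node and sub-channel pairs, Ball's theorem [6] gives a loss factor $O(K^2N^2)$. His complex theorem [7], [8] gives $KN$, but for a Euclidean constraint on the beamformer. Nazarov's theorem [9] allows entrywise constraints, but needs a Bessel inequality for the forms. The guarantees from semidefinite relaxation [10] and strong polarization [11] also deteriorate with the number of forms.

This dependence on $N$ is the main obstacle. As the sub-channels become dense, the configurations that create a spectral null fill real hypersurfaces, and it can be impossible to stay far from all of them. The depth of each fade must therefore be controlled together with its width. Table I compares the resulting guarantees.

**Table I. Loss relative to a beamformer dedicated to one node and one sub-channel.**

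| Source | Beamformer | Channels | Loss factor |
|---|---|---|---|
| [1] | Phase-only | Broadband | No bound |
| [5] | Large, phase-only | Narrowband, random | $O(K)$ |
| From [6] | Amplitude and phase | Arbitrary | $O(K^2N^2)$ |
| From [7] | Euclidean ball | Arbitrary | $KN$ |
| This paper | Amplitude and phase | Arbitrary, $M$ taps | $\Theta(KM)$ in the worst case |

We make four contributions.

1) For a passive IRS with adjustable amplitudes, we prove the factor $O(KM)$ for all $M$-tap channels, allow unequal sharing among the nodes, and give a randomized polynomial-time algorithm.

2) We prove a matching converse. We also show that no guarantee on the weakest sub-channel could yield this factor.

3) We extend the result to large phase-only surfaces with balanced channels, and show that it fails for phase-only surfaces in general.

4) For evenly loaded sub-channels, we find the worst-case values of the node-selection and weight-selection problems of [1] with adjustable amplitudes, up to constants, and bound the resulting training loss.

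Section II sets up the model, and Section III proves the main result. Sections IV and V treat phase-only surfaces and FL, and Section VI concludes. Throughout, $C$ denotes a positive absolute constant that may change between occurrences. Our constants are large, and we have not optimized them.

## II. System Model

### A. IRS-Assisted Broadband Channels

Let $\mathcal N=\{1,\dots,N\}$, $\omega_j=2\pi j/N$, and $1\le M\le N$. An *$M$-tap response* is a function $z(\omega)=\sum_{l=0}^{M-1}z_le^{-\mathrm il\omega}$. With $P$ reflecting elements, the channel from node $k$ to the server on sub-channel $j$ is

$$h_{k,j}(\theta)=a_{k,0}(\omega_j)+\sum_{p=1}^Pa_{k,p}(\omega_j)\theta_p .$$

The direct link $a_{k,0}$ and the cascaded links $a_{k,p}$ are arbitrary known $M$-tap responses. A configuration is *passive* if all $|\theta_p|\le1$, and *phase-only*, as in [1], if all $|\theta_p|=1$.

In either class, the largest possible value of $|h_{k,j}|$ is

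$$G_{k,j}=\sum_{p=0}^P|a_{k,p}(\omega_j)|.$$

We assume $G_{k,j}>0$, since inversion is otherwise impossible. The inversion cost of node $k$ and its benchmark are

$$c_k(\theta)=\frac1N\sum_{j}\frac1{|h_{k,j}(\theta)|^2},\qquad c_k^\star=\frac1N\sum_{j}\frac1{G_{k,j}^2}.$$

### B. AirComp Model Aggregation

The server estimates the weighted average of $K$ gradients in $\mathbb R^d$, with weights $q_k\in[0,1]$ and $Q=\sum_kq_k>0$. Let $\beta_{k,j}$ be the mean square of the centered gradient entries that node $k$ places on sub-channel $j$. By [1, Propositions 1 and 2], channel inversion with unit average power and optimal receive factors has mean-squared error (MSE) $\xi/(\mathsf{SNR}\,Q^2)$ per entry, where

$$\xi(q,\theta)=\max_k\ \frac{q_k^2}{N}\sum_j\frac{\beta_{k,j}}{|h_{k,j}(\theta)|^2}.\tag{1}$$

Terms with zero numerator are omitted. For an integer $1\le K_0\le K$, *weight selection* minimizes (1) subject to $Q=K_0$. *Node selection* also requires $q_k\in\{0,1\}$.

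We call the loads *flat* if $\beta_{k,j}=\delta_k$ for all $j$. The nodes can arrange this by applying a common, uniformly random cyclic shift to the sub-channel assignment, provided that the power constraint is averaged over the shift.

## III. The Cost of Sharing One IRS

### A. Main Result

**Theorem 1.** *Take any $M$-tap channels and any shares $\lambda_k\ge0$ with $\sum_k\lambda_k=1$. There is a passive configuration, with all $|\theta_p|\le1/2$, such that*

$$c_k(\theta)\le\frac{CM}{\lambda_k}\,c_k^\star\qquad\text{whenever }\lambda_k>0.\tag{2}$$

*It can be computed in expected time polynomial in $K$, $N$, and $P$, counting operations on real numbers.*

Equal shares give the factor $CKM$. The proof rests on three lemmas. The first gives a vector that no competitor can greatly outperform on a set of large weight. For weights $\nu_i$, we write $\nu(S)=\sum_{i\in S}\nu_i$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. For nonzero rows $f_1,\dots,f_n\in\mathbb C^{1\times m}$ and positive weights $\nu_i$ of sum one, some $x$ with $\|x\|_\infty<1$ satisfies*

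$$\nu\{i:|f_ix|\le r|f_iu|\}\le C_0r^2\qquad\text{for all }r\ge0,\ \|u\|_\infty\le1.\tag{3}$$

*If (3) is required only for $u$ in a given finite set $\mathcal U$, such an $x$ can be found in expected time polynomial in $m$, $|\mathcal U|$, and $1/\min_i\nu_i$.*

*Proof:* See Appendix A. ∎

The idea of maximizing a weighted product of linear forms and using subharmonicity comes from [7], [8]. The form of (3) resembles the core condition for public goods [12].

The other two lemmas remove the dependence on $N$. A *run* is a nonempty set of cyclically consecutive indices in $\mathcal N$. Let $f(\omega)$ be a row of $M$-tap responses that is nonzero at every $\omega_j$. Choose vectors $u_j$ with unit-modulus entries such that $f(\omega_j)u_j=\|f(\omega_j)\|_1$. A run $E$ is *coherent* if one of these vectors, say $u$, satisfies

$$|f(\omega_i)u|\ge\tfrac12\|f(\omega_i)\|_1\qquad\text{for all }i\in E.$$

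Any run contained in a coherent run is coherent.

**Lemma 2.** *The set $\mathcal N$ can be partitioned into at most $CM$ coherent runs.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Let $z$ be an $M$-tap response, and partition $\mathcal N$ into $B$ runs, called blocks. Suppose that every run $E$ contained in a block satisfies*

$$|E|\le A\max_{j\in E}|z(\omega_j)|^2.\tag{4}$$

*Then $\sum_j|z(\omega_j)|^{-2}\le CA(M+B)$.*

*Proof:* See Appendix C. ∎

Condition (4) says that deep fades are narrow. For a general sequence it would allow a logarithmically divergent sum, as $|z(\omega_j)|^2=j$ shows. Lemma 3 avoids this loss by charging the sum to the roots of $z$.

### B. Proof of Theorem 1

Replacing $\lambda_k$ by $(\lambda_k+1/K)/2$ costs a factor of at most two, so assume $\lambda_k\ge1/(2K)$. Put $\gamma=1/(4\sqrt{C_0})$ and

$$f_k(\omega)=\big(a_{k,0}(\omega),\gamma a_{k,1}(\omega),\dots,\gamma a_{k,P}(\omega)\big).$$

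Write $f_{k,j}=f_k(\omega_j)$ and $g_{k,j}=\|f_{k,j}\|_1\ge\gamma G_{k,j}$.

*Choice of weights.* Since $g_{k,j}$ may vary rapidly with $j$, we use the maximal function

$$H_{k,j}=\max_{\text{runs }E\ni j}\frac1{|E|}\sum_{i\in E}\frac1{g_{k,i}}.$$

The Hardy–Littlewood maximal inequality in $\ell_2$ [13] gives

$$Z_k:=\sum_jH_{k,j}^2\le C\sum_jg_{k,j}^{-2}\le CNc_k^\star.$$

Give $f_{k,j}$ the weight $\nu_{k,j}=\lambda_kH_{k,j}^2/(2Z_k)$, and give the additional row $(1,0,\dots,0)$ the weight $1/2$. Apply Lemma 1, with $\mathcal U$ consisting of the $KN$ co-phasing vectors $u_{k,j}$ of the rows $f_{k,j}$. Since $H_{k,j}\ge\max_iH_{k,i}/N$, every weight is at least $1/(4KN^3)$. The expected running time is therefore polynomial.

*The configuration.* Taking $r=|x_0|$ in (3) gives $1/2\le C_0|x_0|^2$, so $|x_0|\ge2\gamma$. Set $\theta_p=\gamma x_p/x_0$. Then $|\theta_p|\le1/2$ and

$$|h_{k,j}(\theta)|=|f_{k,j}x|/|x_0|\ge|f_{k,j}x|.\tag{5}$$

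*Width of a fade.* Let $E$ be a coherent run of $f_k$ with witness $u$. Let $t=\max_{j\in E}|f_{k,j}x|$, and let $\bar g$ be a median of $g_{k,j}$ on $E$.

At least half of $E$ has $g_{k,j}\le\bar g$, so $H_{k,j}\ge1/(2\bar g)$ throughout $E$. At least half of $E$ has $g_{k,j}\ge\bar g$, and these indices satisfy $|f_{k,j}x|\le(2t/\bar g)|f_{k,j}u|$. Hence (3) gives

$$\frac{|E|}2\cdot\frac{\lambda_k}{8Z_k\bar g^2}\le\frac{4C_0t^2}{\bar g^2}.$$

The median cancels, and every coherent run satisfies

$$|E|\le\frac{CNc_k^\star}{\lambda_k}\max_{j\in E}|f_{k,j}x|^2.\tag{6}$$

Apply Lemma 3 to $z(\omega)=f_k(\omega)x$, with the partition from Lemma 2. Together with (5), this proves (2). ∎

### C. Converse

**Theorem 2.** *Let $P$ be a multiple of $KM$. For any prescribed positive values $c_k^\star$, there are $M$-tap channels on which every passive configuration satisfies*

$$\sum_k\frac{c_k^\star}{c_k(\theta)}\le\sum_k\frac{c_k^\star}N\sum_j|h_{k,j}(\theta)|^2\le\frac1M.\tag{7}$$

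*In particular, $c_k(\theta)\ge KMc_k^\star$ for some $k$.*

*Proof:* The first inequality compares the harmonic and arithmetic means. For the second, split the elements into equal groups $(n,l)$, with $1\le n\le K$ and $0\le l<M$. Put $G_k=(c_k^\star)^{-1/2}$ and $a_{k,0}=0$. For $p$ in group $(n,l)$, let

$$a_{k,p}(\omega)=\frac{G_k}Pe^{2\pi\mathrm ikn/K}e^{-\mathrm il\omega}.$$

Then $G_{k,j}=G_k$. If $\bar\theta_{n,l}$ is the group average of $\theta$, Parseval's identity in $j$ and in $k$ gives

$$\sum_k\frac1{NG_k^2}\sum_j|h_{k,j}(\theta)|^2=\frac1{KM^2}\sum_{n,l}|\bar\theta_{n,l}|^2\le\frac1M.\qquad∎$$

Thus the efficiencies $e_k=c_k^\star/c_k(\theta)$ that can be guaranteed on all channels lie between two simplices. Every target with $\sum_ke_k\le1/(CM)$ is achievable, and no target with $\sum_ke_k>1/M$ can be guaranteed. The second inequality in (7) concerns average gains, so it also survives time sharing between configurations.

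The next result shows that Theorem 1 cannot be obtained by removing all deep fades.

**Proposition 1.** *For $M\ge3$ and $N\ge KM^2$, there are $M$-tap channels on which every passive configuration has $\min_{k,j}|h_{k,j}(\theta)|^2/G_{k,j}^2\le64/(KM)^2$.*

*Proof:* Take $P=1$, $a_{k,1}=1$, and

$$a_{k,0}(\omega)=-R_k(\omega)e^{-\mathrm i(M-2)\omega},\qquad R_k(\omega)=\frac{2k-1+\cos\omega}{2K}.$$

Given $\theta$, choose $k$ and $\omega'$ with $R_k(\omega')=|\theta|$. Within $\pi/(M-2)$ of $\omega'$ there is an $\omega$ with $\theta=|\theta|e^{-\mathrm i(M-2)\omega}$. At this frequency, $|a_{k,0}(\omega)+\theta|\le\pi/(2K(M-2))$. Moving to the nearest $\omega_j$ adds at most $\pi M/N$. The total is at most $8/(KM)$, and $G_{k,j}\ge1$. ∎

## IV. Extension to Phase-Only Surfaces

Without a further assumption, a phase-only surface admits no bound independent of $N$. For $N\ge2$, take $P=1$, $M=2$, and

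$$h_{k,j}(\theta)=1+\theta e^{2\pi\mathrm ik/(KN)}e^{-\mathrm i\omega_j}.$$

The coefficients of $\theta$ run through all $KN$-th roots of unity. If $|\theta|=1$, some pair $(k,j)$ therefore has $|h_{k,j}|\le\pi/(KN)$, which gives $c_k(\theta)/c_k^\star\ge4K^2N/\pi^2$.

The obstruction disappears when the gain is spread over many elements. Put $G_k=\min_jG_{k,j}$. For $\kappa\ge1$, call the channels *$\kappa$-balanced* if, for all $k$, all $p\ge1$, and all real $\omega$,

$$|a_{k,0}(\omega)|\le\kappa G_k,\qquad|a_{k,p}(\omega)|\le\kappa G_k/P.$$

**Theorem 3.** *Let $b\ge3$ be an integer. Suppose that the channels are $\kappa$-balanced and*

$$P\ge C\kappa^2(KM)^{3/2}\sqrt{\log(2KM)}.\tag{8}$$

*Then (2) holds for a configuration whose entries are all $b$-th roots of unity.*

*Proof:* See Appendix D. ∎

The required surface size does not depend on $N$. The channels in Theorem 2 are $1$-balanced, so the order $KM$ is optimal in this class as well.

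## V. Node-Selection and Weight-Selection Based FL

### A. Worst-Case Aggregation Error

Define the benchmark power of node $k$ by $\sigma_k=N^{-1}\sum_j\beta_{k,j}/G_{k,j}^2$.

**Theorem 4.** *For any $M$-tap channels, flat loads, and weights $q$, some passive configuration satisfies*

$$\xi(q,\theta)\le CM\sum_kq_k^2\sigma_k.\tag{9}$$

*It can be chosen phase-only under the assumptions of Theorem 3. Conversely, with flat loads on the channels of Theorem 2, $\xi(q,\theta)\ge M\sum_kq_k^2\sigma_k$ for all $q$ and all passive $\theta$. For arbitrary loads, a passive configuration satisfies (9) with an extra factor $\log(2N/M)$.*

*Proof:* We may assume that the sum in (9) is positive. For flat loads, $\xi=\max_kq_k^2\delta_kc_k(\theta)$, so (9) follows from Theorem 1 or 3 with $\lambda_k\propto q_k^2\sigma_k$. For the converse, substitute $c_k^\star/c_k(\theta)\ge q_k^2\sigma_k/\xi$ into (7). Appendix E treats arbitrary loads. ∎

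This quantifies the advantage of weight selection observed in [1].

**Proposition 2.** *Fix flat loads and $0<\sigma_1\le\dots\le\sigma_K$. Over all $M$-tap channels and passive surfaces with these benchmark powers, the worst-case optimal values of node selection and weight selection are $\Theta(MS_{\rm n})$ and $\Theta(MS_{\rm w})$, where*

$$S_{\rm n}=\sum_{k\le K_0}\sigma_k,\qquad S_{\rm w}=\sum_k\sigma_k\min\{1,t/\sigma_k\}^2,$$

*and $t$ solves $\sum_k\min\{1,t/\sigma_k\}=K_0$. Moreover, $1\le S_{\rm n}/S_{\rm w}\le K-K_0+1$, and the upper bound is best possible.*

*Proof:* The converse in Theorem 4 uses the same channels for every $q$. It therefore suffices to minimize $\sum_kq_k^2\sigma_k$. Binary weights give $S_{\rm n}$. For continuous weights, the Karush–Kuhn–Tucker conditions give $q_k=\min\{1,t/\sigma_k\}$, and clearly $S_{\rm w}\le S_{\rm n}$.

For feasible $q$ and $0\le n<K_0$, the Cauchy–Schwarz inequality gives

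$$\sum_{k>n}q_k^2\ge\frac{(K_0-n)^2}{K-n}\ge\frac{K_0-n}{K-K_0+1}.$$

Writing $\sigma$ as a nonnegative combination of the sequences $\mathbf 1\{k>n\}$ proves the upper bound. It is approached when $\sigma_1,\dots,\sigma_{K_0-1}$ tend to zero and the others equal one. ∎

### B. Convergence Analysis

**Proposition 3.** *Let the global loss $F$, the average of the $K$ local losses, be $\mu_F$-strongly convex with a $\rho_F$-Lipschitz gradient. Use learning rate $1/\rho_F$, flat loads, $q_k=1$ for all nodes, and the configuration of Theorem 4 in each round. If $\mathbb E[K^{-1}\sum_k\sigma_k]\le\bar\sigma$ in every round, then*

$$\mathbb E[F(w^{[L+1]})-F^\star]\le\Big(1-\frac{\mu_F}{\rho_F}\Big)^L\big(F(w^{[1]})-F^\star\big)+\frac{CdM\bar\sigma}{\mu_FK\,\mathsf{SNR}}.$$

*Proof:* By (9), the gradient error $e$ satisfies $\mathbb E\|e\|^2\le CdM\bar\sigma/(K\,\mathsf{SNR})$. By smoothness, one round changes $F$ by at most $(\|e\|^2-\|\nabla F\|^2)/(2\rho_F)$. Use $\|\nabla F\|^2\ge2\mu_F(F-F^\star)$ and sum the geometric series. ∎

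For fixed $M$ and $\bar\sigma$, the bound on the error floor decays as $1/K$ on arbitrary channels, with no node or sub-channel discarded.

## VI. Conclusions

Sharing one passive, amplitude-adjustable IRS among $K$ nodes with $M$-tap channels increases the inversion power by a worst-case factor $\Theta(KM)$, however finely the band is divided. The same law holds for sufficiently large phase-only surfaces with balanced channels. Three questions remain open here: the best constant, the smallest sufficient phase-only surface, and whether the logarithm for uneven loads is necessary.

## Appendix A: Proof of Lemma 1

*1) Coordinate weights.* We begin with a domination argument of Grothendieck–Pietsch type. Let $X$ maximize $\sum_i\nu_i\log(f_iXf_i^H)$ over $X\succeq0$ with $X_{pp}\le1$. Rescaling the rows does not affect (3), so assume $f_iXf_i^H=1$.

Put $R=\sum_i\nu_if_i^Hf_i$. First-order optimality gives $\operatorname{Tr}(RX')\le1$ for every feasible $X'$. By semidefinite duality, $R\preceq\operatorname{diag}(\mu)$ for nonnegative weights $\mu_p$ of sum at most one. Add $1/m$ to each weight. We will use only

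$$\sum_i\nu_i|f_iy|^2\le\sum_p\mu_p|y_p|^2\ \text{ for all }y,\qquad\mu_p\ge\frac1m,\qquad\sum_p\mu_p\le3.\tag{10}$$

*2) The potential.* For $\|x\|_\infty<1$, put $s_p=1-|x_p|^2$ and

$$J(x)=\sum_i\nu_i\log|f_ix|-\sum_p\mu_ps_p^{-6}.$$

By (10) and concavity, the first sum is at most $\frac12\log3$. The function $J$ is upper semicontinuous, finite somewhere, and tends to $-\infty$ at the boundary. Let $x$ be a maximizer, so that all $f_ix\ne0$. Comparing $x$ with $x/2$ gives

$$\sum_p\mu_ps_p^{-6}\le C.\tag{11}$$

Let $\zeta$ be uniform on the unit circle. Jensen's formula states that $\mathbb E\log|a+\zeta b|=\log\max\{|a|,|b|\}$.

If $|y_p|\le s_p/8$ for all $p$, each slack stays above $s_p/2$ on the segment from $x$ to $x+\zeta y$. The Hessian of $(1-|z|^2)^{-6}$ has norm at most $C(1-|z|^2)^{-8}$, and the linear Taylor term averages to zero. Hence, with $\log^+=\max\{\log,0\}$,

$$\mathbb EJ(x+\zeta y)-J(x)\ge\sum_i\nu_i\log^+\frac{|f_iy|}{|f_ix|}-C\sum_p\mu_p\frac{|y_p|^2}{s_p^8}.\tag{12}$$

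The left side is nonpositive by maximality. Below, $\rho$ ranges over $2^{-3},2^{-4},\dots$, and $S_\rho=\{p:s_p\le\rho\}$.

*3) Few forms are very small.* Let $v\sim\mathcal{CN}(0,X)$. Form $\tilde v$ by setting to zero each entry with $|v_p|>1/\rho$ or $p\in S_\rho$. By (10), (11), and $\mathbb E|v_p|^6\le6$,

$$\sum_i\nu_i\mathbb E|f_i(v-\tilde v)|^2\le18\rho^4+\mu(S_\rho)\le C\rho^4.$$

Outside a set of indices of weight $C\rho^4$, we thus have $\mathbb E|f_i(v-\tilde v)|^2\le0.01$. Since $f_iv\sim\mathcal{CN}(0,1)$, each such index satisfies

$$\Pr(|f_i\tilde v|\ge1/2)\ge e^{-1}-0.04>0.3.$$

The vector $y=\rho^3\tilde v$ is admissible in (12). By (11), the last term in (12) has expectation at most $C\rho^4$. Averaging (12) over $v$ therefore gives

$$\nu\{i:|f_ix|\le\rho^3/4\}\le C\rho^4.\tag{13}$$

Summing over $\rho$ yields $\sum_i\nu_i/|f_ix|\le C$. Hölder's inequality and (10) now show that every $y$ supported on a set $S$, with $\|y\|_\infty\le1$, satisfies

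$$\sum_i\nu_i\Big|\frac{f_iy}{f_ix}\Big|^{2/3}\le\Big(\sum_i\nu_i|f_iy|^2\Big)^{1/3}\Big(\sum_i\frac{\nu_i}{|f_ix|}\Big)^{2/3}\le C\mu(S)^{1/3}.\tag{14}$$

*4) Few coordinates are near the boundary.* We use a truncation in the manner of De Giorgi. Put $y=x\mathbf 1_{S_\rho}$ and compare $x$ with $x-y+\zeta y/2$. The barrier term decreases by at least $\mu(S_\rho)\rho^{-6}/2$.

With $t_i=f_iy/f_ix$, the expected change of the $i$-th logarithm is

$$\log\max\{|1-t_i|,|t_i|/2\}\ge\log\max\{1-|t_i|,1/3\}\ge-C|t_i|^{2/3}.$$

Maximality and (14) give $\mu(S_\rho)\rho^{-6}\le C\mu(S_\rho)^{1/3}$, that is,

$$\mu(S_\rho)\le C\rho^9.\tag{15}$$

Summing over $\rho$ improves (11) to $\sum_p\mu_ps_p^{-8}\le C$.

*5) Comparison with $u$.* Apply (12) to $y=(\rho/8)u\mathbf 1_{S_\rho^c}$. The indices with $|f_iy|\ge2|f_ix|$ have weight at most $C\rho^2$. By (14) and (15), those with $|f_i(u\mathbf 1_{S_\rho})|\ge|f_ix|$ have weight at most $C\rho^3$. All other indices satisfy $|f_iu|<(1+16/\rho)|f_ix|$. Therefore

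$$\nu\{i:|f_ix|\le(\rho/17)|f_iu|\}\le C\rho^2.\tag{16}$$

Rounding $17r$ up to a dyadic value proves (3) for $0<r\le1/136$. Larger $r$ are covered by increasing $C_0$, and $r=0$ by $f_ix\ne0$.

*6) Computation.* Put $\nu_*=\min_i\nu_i$, and solve the convex program in Step 1 to additive accuracy $\nu_*/100$. Let $t_i$ now denote the ratio of the computed value of $f_iXf_i^H$ to the optimal one. Then $\sum_i\nu_it_i\le1$, so

$$\sum_i\nu_i(t_i-1-\log t_i)\le\nu_*/100.$$

Each summand is nonnegative, which forces $t_i\ge0.8$. With the rows normalized by the computed $X$, the dual optimum is thus at most $1.25$. A dual solution of value at most two gives (10).

The proof used maximality only for the halving move and the random moves of Steps 3–5. Estimates (11) and (13)–(16) persist, with larger constants, if halving may gain $1$ and each move at scale $\rho$ may gain $\rho^4$ in expectation. We take $C_0$ large enough to cover this case.

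Choose a dyadic $\rho_0$ that is a sufficiently small constant multiple of $\min\{\nu_*,1/m\}$. At $\rho=\rho_0$, bounds (13), (15), and (16) force their sets to be empty. These sets are then empty at all smaller scales. Consequently, if (3) fails for some $u\in\mathcal U$, one of $n_0=O((1+|\mathcal U|)\log(1/\rho_0))$ explicit moves has expected gain above $\rho_0^4$.

Start from $x=v/(2\|v\|_2)$, for which $\mathbb EJ(x)\ge-C-\frac12\log m$. Repeatedly choose one of the $n_0$ moves uniformly, sample it, and accept it if $J$ increases. Stop when (3) holds on $\mathcal U$, which can be checked by sorting. Each iteration before stopping gains at least $\rho_0^4/n_0$ in expectation, and $J\le\frac12\log3$. The expected number of iterations is therefore $O(n_0\rho_0^{-4}\log(2m))$. ∎

## Appendix B: Proof of Lemma 2

Scan $1,\dots,N$. Extend a block that starts at $j$ for as long as $u_j$ witnesses its coherence, and then start a new block. We count the blocks through sign changes of a random trigonometric polynomial. This is a Crofton-type argument using Cauchy projections, a standard tool for the $\ell_1$ norm [14].

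Let $a$ and $b$ be the rows at the starts of two successive blocks, scaled to unit $\ell_1$ norm. Some $u$ with $\|u\|_\infty=1$ has $au=1$ and $|bu|<1/2$. For $s,t\in\mathbb C$, it follows that

$$\|sa+tb\|_1\ge\max\{|s|-|t|/2,\ |t|-|s|\}\ge(|s|+|t|)/7.\tag{17}$$

Let $V$ have independent complex entries with density $(2\pi)^{-1}(1+|z|^2)^{-3/2}$. Each has characteristic function $e^{-|s|}$, so

$$\mathbb E\exp\big(\mathrm i\operatorname{Re}(s\,aV+t\,bV)\big)=\exp(-\|sa+tb\|_1).$$

By (17) and Fourier inversion, $(aV,bV)$ has a density on $\mathbb C^2$ bounded by an absolute constant. Each marginal has modulus at least $4$ with probability $1/\sqrt{17}<1/4$. Thus $(|aV|,|bV|)$ lies in $[0,4)^2$ with probability at least $1/2$, and has bounded density there.

Divide this square into $n^2$ equal half-open cells. Each has probability at most $D/n^2$, for an absolute constant $D$. The cells of probability at least $1/(4n^2)$ carry total probability at least $1/4$, so there are at least $n^2/(4D)$ of them. For $n=\lceil8D\rceil$, two of them lie on the same one of the $2n-1$ anti-diagonals.

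Consequently, for an independent copy $V'$,

$$\Pr\big(|aV|<|aV'|,\ |bV|>|bV'|\big)\ge1/(16n^4).$$

On this event, $|f(\omega)V|^2-|f(\omega)V'|^2$ changes sign between the two starting frequencies. This real trigonometric polynomial has degree at most $M-1$, so it has at most $2M-2$ sign changes. Taking expectations bounds the number of blocks by $1+16n^4(2M-2)$. ∎

## Appendix C: Proof of Lemma 3

Applying (4) to single indices gives $|z(\omega_j)|^{-2}\le A$. After reflecting roots across the unit circle, we can write

$$|z(\omega)|=\text{const}\cdot\prod_{i=1}^n|e^{\mathrm i\omega}-r_i|,\qquad n\le M-1,\quad|r_i|\le1.$$

Let $\Delta=2\pi/N$. For a block $I$, put $\ell_I=\Delta|I|$, and let $d_{j,I}$ be the circular distance from $\omega_j$ to the frequencies of $I$. Define

$$\psi_j=1+\sum_i\frac{1-|r_i|^2+\Delta}{|e^{\mathrm i\omega_j}-r_i|^2}+\sum_I\frac{\ell_I}{\ell_I^2+d_{j,I}^2}.$$

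We will prove the pointwise estimate

$$|z(\omega_j)|^{-2}\le CA\min\{1,\Delta\psi_j\}.\tag{18}$$

*1) Summing (18).* Since $\min\{1,\cdot\}$ is subadditive, the terms of $\psi_j$ can be treated separately.

- The constant term contributes at most $2\pi$.
- Each Poisson kernel $(1-|r|^2)/|e^{\mathrm i\omega}-r|^2$ decreases away from its peak and has integral at most $2\pi$. It contributes at most $2+2\pi$.
- Each term $\Delta/|e^{\mathrm i\omega_j}-r|^2$ contributes at most $C$, because $|e^{\mathrm i\omega}-r|\ge\operatorname{dist}(\omega,\arg r)/\pi$.
- Each block contributes at most $1+2\sum_{s\ge1}|I|/(|I|^2+s^2)\le1+\pi$.

Thus $\sum_j\min\{1,\Delta\psi_j\}\le C(M+B)$, and (18) implies the lemma.

*2) Finding a nearby fade.* Fix $j$, rotate $\omega_j$ to zero, and put $\varepsilon=80\psi_j$. If $\Delta\varepsilon>1/8$, the bound for single indices proves (18). Assume $\Delta\varepsilon\le1/8$, and write

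$$\frac{1+r_i}{1-r_i}=b_i+\mathrm ia_i,\qquad b_i=\frac{1-|r_i|^2}{|1-r_i|^2}\ge0,\qquad|a_i|\le\frac2{|1-r_i|}.$$

Then $\sum_ib_i\le\varepsilon$. Reversing the frequency axis if necessary, assume $\sum_ia_i\ge0$. For $0\le\omega<\pi$ and $y=\tan(\omega/2)$,

$$\frac{|z(\omega)|}{|z(0)|}=\cos^n(\omega/2)\prod_i|1-ya_i+\mathrm iyb_i|.$$

Let $\alpha=\max\{\varepsilon,a_1,\dots,a_n\}$ and

$$W=\Big[\frac1\alpha-\frac\varepsilon{\alpha^2},\ \frac1\alpha\Big]\subset\Big[0,\frac1\alpha\Big].$$

For $y\in W$ we have $ya_i\le1$, so the $i$-th factor is at most

$$1-ya_i+yb_i\le e^{y(b_i-a_i)}.$$

If $\alpha=\varepsilon$, the product is at most $e$. Otherwise, relabel so that $\alpha=a_1$. The first factor is then at most $2\varepsilon/\alpha$, and the others have product at most $e^{y\varepsilon+ya_1}\le e^2$. In both cases,

$$|z(\omega)|\le2e^2\,\frac\varepsilon\alpha\,|z(0)|\qquad\text{on }W'=2\arctan W.\tag{19}$$

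*3) Finding a long run in one block.* The arc $W'$ lies in $[0,2/\alpha]$, and its length $\ell$ is between $\varepsilon/\alpha^2$ and $2\varepsilon/\alpha^2$.

We also have $\ell\ge8\Delta$. For $\alpha=\varepsilon$, this follows from $\Delta\varepsilon\le1/8$. For $\alpha=a_1$, it follows from $\varepsilon\ge80\Delta/|1-r_1|^2\ge20\Delta\alpha^2$. The run $E_0$ of sub-channels in $W'$ therefore has at least $\ell/(2\Delta)$ indices.

A block $I\subset E_0$ has $\ell_I\le\ell+\Delta\le4/\alpha$ and $d_{j,I}\le2/\alpha$. It contributes at least $\ell_I\alpha^2/20$ to $\psi_j$. Hence

$$\sum_{I\subset E_0}\ell_I\le\frac{20\psi_j}{\alpha^2}\le\frac\ell4.$$

At least $\ell/(4\Delta)$ indices of $E_0$ remain after these blocks are removed. They form at most two runs, each contained in one block. One of these runs, $E$, has $|E|\ge\varepsilon/(8\Delta\alpha^2)$. By (4) and (19),

$$\frac\varepsilon{8\Delta\alpha^2}\le4e^4A\,\frac{\varepsilon^2}{\alpha^2}\,|z(0)|^2.$$

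Thus $|z(0)|^{-2}\le32e^4A\Delta\varepsilon$, which proves (18). ∎

## Appendix D: Proof of Theorem 3

Take $x$ and $\theta$ from the proof of Theorem 1, where $\lambda_k\ge1/(2K)$. We use Bernstein's inequality [13]: an $M$-tap response satisfies $\sup|z'|\le M\sup|z|$.

*1) Depth of the fades.* Applying this inequality to each entry of $f_k$ gives

$$\|f_k(\omega)-f_k(\omega')\|_1\le2\kappa MG_k|\omega-\omega'|.$$

Fix $(k,j)$, and put $\eta=|f_{k,j}x|\le g_{k,j}$ and $t=\eta/(8\kappa MG_k)\le1/4$. The run $E$ of sub-channels in $[\omega_j,\omega_j+t]$ has at least $Nt/(2\pi)$ indices.

For $i\in E$ we have $\|f_{k,i}-f_{k,j}\|_1\le\eta/4$. It follows that $|f_{k,i}x|\le5\eta/4$ and $|f_{k,i}u_{k,j}|\ge3g_{k,j}/4\ge g_{k,i}/2$. So $E$ is coherent, and (6) gives $t\le CK\eta^2/G_k^2$. By (5),

$$|h_{k,j}(\theta)|\ge\eta\ge\frac{G_k}{C\kappa KM}.\tag{20}$$

*2) Rounding.* We use the extreme-point reduction familiar from discrepancy theory [15]. The convex hull $\Pi$ of the $b$-th roots of unity contains the disc of radius $1/2$, so $\theta\in\Pi^P$.

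Choose an extreme point $\theta'$ of the set of configurations in $\Pi^P$ that produce the same $KM$ complex taps as $\theta$. At most $2KM$ entries of $\theta'$ are not vertices of $\Pi$. Indeed, each such entry can move both ways along some real direction, and only $2KM$ real equations must be preserved.

Round these entries independently to vertices of $\Pi$, preserving their means. The error in the response of node $k$ is a sum of at most $2KM$ independent centered terms, each of modulus at most $2\kappa G_k/P$.

Apply Hoeffding's inequality to the real and imaginary parts, with a union bound over the nodes and $7M$ equally spaced frequencies. With probability at least $1/2$, all these errors are at most

$$C\kappa G_k\sqrt{KM\log(2KM)}/P.$$

By Bernstein's inequality, twice this bound holds at every frequency. Under (8), that is at most half the right side of (20). Each $c_k$ therefore increases by a factor of at most four. ∎

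## Appendix E: Uneven Loads in Theorem 4

Omit nodes whose loads all vanish. Choose $\lambda_k\propto q_k^2\sigma_k$ and mix these shares with the uniform ones as before. Repeat the construction of Section III-B with the weights

$$\nu_{k,j}=\frac{\lambda_k}4\Big(p_{k,j}+\frac1N\Big),\qquad p_{k,j}=\frac{\beta_{k,j}g_{k,j}^{-2}}{\sum_i\beta_{k,i}g_{k,i}^{-2}}.$$

Fix $k$, and put $Y_j=g_{k,j}/|f_{k,j}x|$. Order a coherent block $I$ by decreasing $Y_j$, and let $V_j$ be the total weight of its indices up to and including $j$. Taking $r=2/Y_j$ in (3) gives $V_j\le4C_0/Y_j^2$. Therefore

$$\sum_{j\in I}\nu_{k,j}Y_j^2\le4C_0\sum_{j\in I}\frac{\nu_{k,j}}{V_j}\le4C_0\Big(1+\log\frac{4N\nu(I)}{\lambda_k}\Big).$$

There are $B\le\min\{N,CM\}$ blocks, of total weight $\lambda_k/2$. By concavity of the logarithm, the sum of these bounds is at most

$$4C_0B\big(1+\log(2N/B)\big)\le CM\log(2N/M).$$

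Since $\nu_{k,j}\ge\lambda_kp_{k,j}/4$, we conclude from (5) and $g_{k,j}\ge\gamma G_{k,j}$ that

$$\frac1N\sum_j\frac{\beta_{k,j}}{|h_{k,j}(\theta)|^2}\le\frac{CM\log(2N/M)}{\lambda_k}\,\sigma_k.$$

Multiplying by $q_k^2$ and maximizing over $k$ completes the proof. ∎
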